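# PARALLEL SIMULATION-BASED PREDICTION BEYOND THE SIMULATED HORIZON: MINIMAX EXPONENTS FOR STATIONARY REVERSIBLE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simulation-based prediction may be needed before any simulated path can reach the time being predicted. We determine how accurately $N$ parallel threads, each limited to $T$ transitions, can estimate the mean of a bounded observable $t$ steps after it takes a given value. We assume that the chain is a reversible black box, that independent stationary starting states are supplied, that the given value has probability bounded below, and that $T/\log N\to\infty$. If states can be copied freely and $t/T\to\rho$, the minimax root mean square error has exact order $N^{-1/2}$ for $\rho<2\sqrt2$, and equals $N^{-(2/\pi)\arcsin(2/\rho)+o(1)}$ for $\rho\ge2\sqrt2$. We also find the exponent under every cap on the number of sub-paths per starting state. The upper bounds are attained by threads that run in lock step without communicating, while the lower bounds hold for all adaptive procedures. Without reversibility, the minimax error exceeds a constant whenever $t>T$.

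## 1 INTRODUCTION

Many operational decisions rest on a forecast of a system whose state is only partly visible. Let $(X_u:u\ge0)$ be a Markov chain with transition matrix $P$ and stationary distribution $\pi$, and let $Y_u=f(X_u)$ be its visible part. Given an observed value $y$ and a horizon $t$, the quantity to be estimated is

$$k_t(y)=\mathbb E[Y_t\mid Y_0=y,\ X_0\sim\pi].$$

Lim and Glynn (2023) estimate it by launching $m$ sub-paths of length $t$ whenever a long run displays $y$. Tang, Glynn, and Zheng (2025) replace the long run by independent regenerative cycles, which can be assigned to the threads of a Graphics Processing Unit (GPU). They leave open how the error depends jointly on the numbers of replications and sub-paths, and what can be done when time on the device is limited.

A time limit creates two difficulties:

1. States with the stationary distribution must be produced.
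2. Even when such states are at hand, a sub-path requires $t$ consecutive transitions, however many threads are available.

This paper concerns the second difficulty. We take stationary starting states as given, as they are when $\pi$ can be sampled directly. Each of $N$ threads may make $T$ transitions, and at most $m$ threads may work from one starting state. When $t>T$, neither estimator above can finish a single sub-path.

Our main result is that, for reversible black-box chains under the assumptions of Section 2 and with $T/\log N\to\infty$, the best worst-case error is

$$\max\{N^{-1/2},(Nm)^{-\omega/2}\}\,N^{o(1)},\qquad 
\omega=\begin{cases}A(T/t),&m=1,\\ A(2T/t),&m\ge2,\end{cases}\tag{1}$$

where $A(x)=\frac2\pi\arcsin(\min\{x,1\})$. Independent paths thus keep the Monte Carlo rate up to $t=T$, and pairs of sub-paths keep it up to $t=2T$. Both facts are elementary. Unrestricted splitting keeps it for every fixed ratio $t/T<2\sqrt2$, and no procedure keeps it for a larger ratio. Sub-paths therefore change the exponent of the error, and the optimal exponent requires groups of sub-paths of different sizes.

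The closest earlier result is that of Brown and Grabovsky (2024). They show that a completely monotone function known to relative precision $\delta$ in $L^2(0,1)$ can be extrapolated to $x>1$ with worst-case error $\delta^{A(1/x)+o(1)}$. The arcsine function in (1) is theirs, and the case $m=1$ is a statistical counterpart of their theorem. Feeding correlations estimated to precision $N^{-1/2}$ into that bound gives $N^{-\omega/2}$. Our contribution is to replace $N$ by $Nm$, and to prove that no adaptive use of the simulator does better.

Other related work addresses different questions. Glynn and Heidelberger (1991) study the bias caused by a deadline when replications have random durations. The parallel replica method accelerates metastable chains (Aristoff, Lelièvre, and Simpson 2014), and Galerkin methods infer long-time statistics from short trajectories using a chosen basis (Thiede et al. 2019). Polynomial approximation of $P^t$ is standard when matrix-vector products or quantum walks are available (Sachdeva and Vishnoi 2013; Apers and Sarlette 2018). Azarmehr et al. (2026) study how many queries are needed to distinguish hidden states when a chain can be rewound.

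In Section 2, we define the computational model. In Section 3, we construct the estimator, describe its parallel implementation, and bound its error. In Section 4, we prove the matching lower bound and show that reversibility cannot be dropped.

## 2 THE MODEL, NOTATION, AND ASSUMPTIONS

Fix $p_0\in(0,1/4]$. An *instance* consists of an irreducible, positive recurrent, reversible matrix $P$ on a set $S\subseteq\mathbb N$, a function $f:S\to[-1,1]$, and a value $y$ with $p:=\pi(f=y)\ge p_0$. No bound is imposed on the size of $S$ or on the mixing time.

A *procedure* knows $y,t,N,m,T$ and $p_0$, where $1\le m\le N$. It receives $N$ independent states with distribution $\pi$, called *roots*, and grows a tree from each during $T$ rounds. In a round, each of $N$ threads may select a vertex that exists at the start of the round. If that vertex has state $x$, the thread adds a child whose state is drawn independently from $P(x,\cdot)$.

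For $m\ge2$, at most $m$ threads may work in one tree in one round. The case $m=1$ means no copying: thread $i$ simulates a single path from root $i$.

The procedure sees the state and the value of $f$ at every vertex, and has no other access to $P$ or $f$. Its selections and its output $\hat k$ may depend in any randomized way on what it has seen. Arithmetic, communication, and the production of roots are not charged. The minimax error is

$$\mathcal R=\mathcal R(N,m,T,t)=\inf_{\text{procedures}}\ \sup_{\text{instances}}\ \big(\mathbb E|\hat k-k_t(y)|^2\big)^{1/2}.$$

We write $g(x)=I(f(x)=y)$ and $\langle u,v\rangle=\sum_x\pi(x)u(x)v(x)$, without complex conjugation. Then

$$k_t(y)=\theta/p,\qquad \theta:=\langle g,P^tf\rangle .$$

Reversibility means that $\langle Pu,v\rangle=\langle u,Pv\rangle$. For a polynomial $Q$, let $\|Q\|_\infty$ be its maximum modulus on $[0,1]$, and let $\|Q\|_1$ be the sum of the moduli of its coefficients. The quantities $A$ and $\omega$ are as in (1). Positive constants $c,C$ may change from line to line. They are absolute in the propositions, and depend only on $\eta$ and $p_0$ in the theorems.

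## 3 THE SPLITTING ESTIMATOR AND ITS PARALLEL IMPLEMENTATION

We approximate $P^t$ by a telescoping sum of polynomials in $P$ of degree at most $2T$, as in multilevel Monte Carlo (Giles 2008). Each correction is factored into two polynomials of half the degree and of equal size. By reversibility, its contribution to $\theta$ is then the mean of a product of two small conditional expectations. Splitting estimates such a mean efficiently.

### 3.1 Three Building Blocks

Proposition 1 is a discrete form of the extrapolation bound of Brown and Grabovsky (2024). Its proof uses the duality between bias-variance trade-offs and moment problems; see Polyanskiy and Wu (2019).

**Proposition 1** (Stable Approximation) Let $j\ge1$ and $d>4j$ be integers, and let $s>d$ be real. There is a real polynomial $Q$ of degree at most $d$ such that

$$\|x^s-Q\|_\infty+2^{-j}\|Q\|_1\le3j^2\,2^{-jA((d-4j)/s)}.$$

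*Proof of Proposition 1.* Put $\delta=2^{-j}$. By the Hahn–Banach theorem, the minimum of the left side equals the maximum of $\int x^s\,d\mu$ over signed measures on $[0,1]$ with total variation at most $1$ and $|\int x^id\mu|\le\delta$ for $0\le i\le d$. For such a measure, $F(z)=\int_{(0,1]}x^zd\mu$ is analytic and bounded by $1$ on $\operatorname{Re}z>0$, and $|F(i)|\le\delta$ for $1\le i\le d$.

For $z\in[3j,d-j]$, interpolate $F$ at the $2j$ integers $\lfloor z\rfloor-j+1,\dots,\lfloor z\rfloor+j$, which lie in $[2j+1,d]$. Each Lagrange basis polynomial has modulus at most $(j!)^2/(j!(j-1)!)=j$ at $z$. By Cauchy's estimate, the interpolation remainder is at most $(2j)^{-2j}(j!)^2\le\delta$. Hence $|F|\le3j^2\delta$ on $[3j,d-j]$.

Let $\ell=d-4j$. The map $z\mapsto\sqrt{(z-3j)^2-\ell^2}$ sends $\{\operatorname{Re}z>3j\}\setminus[3j,d-j]$ onto the right half-plane, and sends the two sides of the slit onto $[-i\ell,i\ell]$. The harmonic measure of the slit seen from $s$ is therefore $A(\ell/(s-3j))\ge A(\ell/s)$. The two-constants theorem gives $|F(s)|\le3j^2\delta^{A(\ell/s)}$. □

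Dividing the zeros of a function between two factors of nearly equal modulus is a known device for entire functions (Yulmukhametov 1997). We need an elementary version that balances two norms at once.

**Proposition 2** (Balanced Factorization) There is an absolute constant $C_0$ with the following property. Let $R\ge2$ and $K(R)=\exp(C_0\sqrt R\,(\log R)^{3/2})$. Every polynomial $D$ of degree at most $2R$ is a product $ab$ of complex polynomials of degree at most $R$ such that

$$\|a\|_\infty,\|b\|_\infty\le K(R)\|D\|_\infty^{1/2},\qquad \|a\|_1,\|b\|_1\le K(R)\|D\|_1^{1/2}.$$

*Proof of Proposition 2.* Assume $D\ne0$. Write $D=\gamma^2\prod_{i=1}^{2R}\ell_i$, where $\gamma\in\mathbb C$ and each $\ell_i(z)$ is either $1$ or $(z-z_i)/\max\{1,|z_i|\}$.

Cut $[0,1]$ into $4R^2$ equal intervals and the unit circle into $16R$ equal arcs. Since $D$ has at most $2R$ zeros, each piece contains a point at distance at least $cR^{-3}$ from all of them. Select one such point in each piece. At every selected point, $\big|\log|\ell_i|\big|\le C\log R$ for all $i$.

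For polynomials of degree at most $R$, differentiation increases the maximum modulus by a factor of at most $2R^2$ on $[0,1]$ and at most $R$ on the circle. These are the Markov and Bernstein inequalities. On either set, the maximum modulus is therefore at most twice the maximum over the selected points of that set.

Arrange the $\ell_i$ in $R$ pairs. Give one member of each pair to $a$ and the other to $b$ by independent fair coin flips, and give each a factor $\gamma$. At a selected point, $\log|a/b|$ is a sum of $R$ independent symmetric terms bounded by $C\log R$. By Hoeffding's inequality and a union bound, some assignment has $\big|\log|a/b|\big|\le C\sqrt R(\log R)^{3/2}$ at all selected points.

Now use $|a|^2=|D|\,|a/b|$ and $|b|^2=|D|\,|b/a|$. This gives the first pair of bounds. The second follows because $|D|\le\|D\|_1$ on the circle, and each coefficient of $a$ or $b$ is bounded by the maximum modulus of that polynomial on the circle. □

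The third step is a nested simulation problem, related to estimating the variance of a conditional expectation (Sun, Apley, and Staum 2011). We use pilot samples to assign each root an inner sample size, an idea also found in adaptive nested simulation (Giles and Haji-Ali 2019). Here the pilot enters only through an indicator, so all sample sizes are fixed in advance.

**Proposition 3** (Products of Small Conditional Means) Suppose that a sub-path from a root $X$ yields complex variables $U,V$ with $|U|,|V|\le1$ and conditional means $u(X),v(X)$. Let $L\ge0$ be an integer such that $\mathbb E|u(X)|^2\le2^{-L}$ and $\mathbb E|v(X)|^2\le2^{-L}$. If $n\ge3(L+1)2^L$, then $\langle u,v\rangle$ has an unbiased estimator with variance at most

$$C(L+1)^3\,2^{-L}/n.$$

It uses at most $n$ sub-paths in total and at most $3\cdot2^L$ from each root. When $L=0$, it uses two from each root.

*Proof of Proposition 3.* When $L=0$, multiply $U$ from one sub-path by $V$ from another with the same root, and average over $\lfloor n/2\rfloor$ roots.

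Let $L\ge1$, and consider three conditionally independent sequences of sub-paths from $X$. Let $\bar U_l$ be the average of $U$ over the first $2^l$ members of the first sequence. Define $\bar V_l$ in the same way from the second sequence, and pilot averages $\tilde U_l,\tilde V_l$ from the third. Put $\tau_l=4\sqrt{L2^{-l}}$. Let $\sigma$ be the least $l<L$ with $\max\{|\tilde U_l|,|\tilde V_l|\}>\tau_l$, and let $\sigma=L$ if there is none. Define

$$Z_l=I(\sigma=l)\,\bar U_l\bar V_l,\qquad 0\le l\le L.\tag{2}$$

The variable $Z_l$ needs at most $3\cdot2^l$ sub-paths. Conditional independence gives $\sum_l\mathbb EZ_l=\langle u,v\rangle$. With $w=\max\{|u(X)|,|v(X)|\}$, it also gives

$$\mathbb E[|Z_l|^2\mid X]\le2(w^4+4^{-l})\,\mathbb P(\sigma=l\mid X).$$

We claim that

$$w^2\,\mathbb P(\sigma\ge l\mid X)\le8\tau_l^2,\qquad \mathbb P(\sigma=l)\le9\cdot2^{l-L}.\tag{3}$$

The first bound is immediate if $l=0$ or $w\le2\tau_{l-1}$. Otherwise, $\sigma\ge l$ forces the pilot average at level $l-1$ whose mean has modulus $w$ to deviate from that mean by at least $w/2$. By Chebyshev's inequality, this has conditional probability at most $8\cdot2^{-l}/w^2$.

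The second bound is immediate if $l=L$. For $l<L$, the event $\sigma=l$ requires that $w>\tau_l/2$, or that a pilot average at level $l$ deviates from its mean by more than $\tau_l/2$. Since $\mathbb Ew^2\le2^{1-L}$, the former has probability at most $2^{l-L}$. By Hoeffding's inequality for the four real and imaginary parts, the latter has probability at most $8e^{-L}$.

From (3) we obtain $\mathbb E|Z_l|^2\le CL2^{-l-L}$. For each $l$, average $\lfloor n/(3(L+1)2^l)\rfloor$ independent copies of $Z_l$, each from its own root. The sum of these $L+1$ independent averages has the required properties. □

### 3.2 The Estimator and Its Implementation

We describe the main case, $m\ge2$ and $t>2T$. Fix $\eta\in(0,1)$. By uniform continuity, there is an integer $\Lambda\ge4$ such that

$$A((1-3/\Lambda)x)\ge A(x)-\eta,\qquad 0\le x\le1.$$

Let $r\in\{0,1\}$ be the parity of $t$, and let $J=\lceil\frac12\log_2(Nm)\rceil$. Assume $T\ge2\Lambda J+1$. For $1\le j\le J$, let $h_j$ be the largest power of two not exceeding $(T-1)/(\Lambda j)$, and put

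$$R_j=\lfloor(T-1)/h_j\rfloor,\qquad s_j=(t-r)/h_j,\qquad \epsilon_j=3j^22^{-j(\omega-\eta)}.$$

Then $h_j$ is even, $\Lambda j\le R_j\le2\Lambda j$, and $s_j>2R_j$. Moreover,

$$\frac{2R_j-4j}{s_j}\ge\frac{2T-6jh_j}{t}\ge\Big(1-\frac3\Lambda\Big)\frac{2T}{t}.$$

Proposition 1 therefore gives polynomials $Q_j$ of degree at most $2R_j$ with

$$\|x^{s_j}-Q_j\|_\infty+2^{-j}\|Q_j\|_1\le\epsilon_j.\tag{4}$$

Set $D_1=Q_1$ and $D_j(x)=Q_j(x)-Q_{j-1}(x^{h_{j-1}/h_j})$ for $j\ge2$. The number $R_{j-1}h_{j-1}/h_j$ is an integer not exceeding $(T-1)/h_j$, so $D_j$ has degree at most $2R_j$. By (4), $\|D_j\|_\infty\le3\epsilon_j$ and $\|D_j\|_1\le3\cdot2^j\epsilon_j$.

Factor $D_j=a_jb_j$ by Proposition 2. With $B_j=K(R_j)(3\cdot2^j\epsilon_j)^{1/2}$, we have

$$\|a_j\|_1,\|b_j\|_1\le B_j,\qquad \|a_j\|_\infty,\|b_j\|_\infty\le2^{-j/2}B_j.\tag{5}$$

Write $a_{ji},b_{ji}$ for the coefficients. A thread at level $j$ simulates a sub-path $X_0,\dots,X_T$ from its root and returns

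$$U=B_j^{-1}\sum_{i=0}^{R_j}a_{ji}\,g(X_{ih_j}),\qquad V=B_j^{-1}\sum_{i=0}^{R_j}b_{ji}\,f(X_{ih_j+r}).\tag{6}$$

Level $j$ receives $n_j=\lfloor N/(2j^2)\rfloor$ threads, so that $\sum_jn_j\le N$. Put $m'=\min\{m,N^{1-\eta}\}$. Let $L_j$ be the largest $L\in\{0,\dots,j\}$ with $3\cdot2^L\le m'$, or $0$ if there is none. Once $N$ exceeds a constant depending on $\eta$, we have $n_j\ge3(L_j+1)2^{L_j}$ for all $j\le J$.

Let $\hat\theta_j$ be the estimator of Proposition 3 for the variables (6), with $n=n_j$ and $L=L_j$. Let $\hat p$ be the fraction of the $N$ roots at which $f=y$. We define

$$\text{(Splitting Estimator)}\qquad \hat k=\frac{\hat\theta}{\max\{\hat p,p_0\}},\qquad \hat\theta=\operatorname{Re}\sum_{j=1}^JB_j^2\hat\theta_j.\tag{7}$$

> **Algorithm 1:** Parallel computation of $\hat k$.
>
> 1. Compute $h_j,a_j,b_j,B_j$ for $j\le J$. These do not depend on the chain.
> 2. For each $j\le J$ and $l\le L_j$, form the groups of threads prescribed in Proposition 3. Give each group its own root, and copy that root to all threads in the group.
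> 3. In parallel, let every thread simulate $T$ transitions and return the pair (6).
> 4. Form the group values (2), average them, and output (7).

All active threads perform the same number of transitions and exchange nothing before Step 4. The procedure therefore fits the lock-step execution of a GPU.

**Remark 1** The roots are not required to satisfy $f=y$. The observation is sought on one sub-path and the outcome is read on another. By reversibility, the first sub-path acts as a simulated past of the root.

### 3.3 Error of the Estimator

**Theorem 1** (Upper Bound) In the model of Section 2, for every $\eta>0$ there is a constant $C$ such that, for all $N\ge2$, $1\le m\le N$, $T\ge C\log N$ and $t\ge1$,

$$\mathcal R\le C\big\{N^{-1/2}+(Nm)^{-\omega/2+\eta}\big\}.$$

The bound is attained by a procedure whose sub-paths are all scheduled in advance.

*Proof of Theorem 1.* It suffices to prove the bound for $\eta<1$ and with $2\eta$ in place of $\eta$. The estimator $0$ has error at most $1$, so we may assume that $N$ is large and that $\beta:=\omega-2\eta>0$.

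For any estimator $\hat\theta$, the ratio in (7) satisfies

$$|\hat k-k_t(y)|\le(|\hat\theta-\theta|+|\hat p-p|)/p_0,$$

because $|\theta|\le p$ and $p\ge p_0$. As $\mathbb E|\hat p-p|^2\le1/N$, it remains to estimate $\theta$.

*Case $m\ge2$ and $t>2T$.* The variables (6) are bounded by $1$, and their conditional means are

$$u=B_j^{-1}a_j(P^{h_j})g,\qquad v=B_j^{-1}b_j(P^{h_j})P^rf.$$

The self-adjoint operator $P^{h_j}$ has spectrum in $[0,1]$. By (5), both $u$ and $v$ have second moment at most $2^{-j}\le2^{-L_j}$, so Proposition 3 applies. Reversibility gives $B_j^2\langle u,v\rangle=\langle g,D_j(P^{h_j})P^rf\rangle$, and these terms telescope:

$$\mathbb E\hat\theta=\langle g,Q_J(P^{h_J})P^rf\rangle.$$

Since $h_J$ and $t-r$ are even, $(\lambda^{h_J})^{s_J}=\lambda^{t-r}$ on $[-1,1]$. Thus the bias is at most $\epsilon_J$, by (4).

We have $2^{-L_j}\le2^{-j}+6/m'$, so Proposition 3 gives

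$$\operatorname{Var}\hat\theta\le\frac CN\sum_{j=1}^Jj^5B_j^4\Big(2^{-j}+\frac1{m'}\Big).$$

Because $R_j\le2\Lambda j$, we have $\log K(R_j)=o(j)$, and hence $j^5B_j^4\le Cj^{-2}2^{2j(1-\beta)}$. It follows that

$$\mathbb E|\hat\theta-\theta|^2\le C\Big\{2^{-2J\beta}+\frac{1+2^{J(1-2\beta)}}N+\frac{2^{2J(1-\beta)}}{Nm'}\Big\}.$$

Now $\sqrt{Nm}\le2^J\le2\sqrt{Nm}\le2N$ and $m'\ge mN^{-\eta}$. The right side is therefore at most $C\{N^{-1}+(Nm)^{-\omega+3\eta}\}$.

*Case $m=1$ and $t>T$.* Apply Proposition 1 with $j=J$, $d=\lfloor(T-1)/2\rfloor$ and $s=(t-r)/2$. When $T\ge C\log N$, we have $(d-4J)/s\ge(1-3/\Lambda)T/t$. If $q_i$ are the coefficients of the resulting polynomial $Q$, average $g(X_0)\sum_iq_if(X_{2i+r})$ over the $N$ paths. The root mean square error is at most

$$\|x^s-Q\|_\infty+N^{-1/2}\|Q\|_1\le2\epsilon_J\le CN^{-\beta/2}.$$

*Remaining cases.* If $t\le T$, average $g(X_0)f(X_t)$. If $m\ge2$ and $t\le2T$, average $g(X_{\lfloor t/2\rfloor})f(X'_{\lceil t/2\rceil})$ over pairs of sub-paths $X,X'$ with a common root. In both cases the terms are bounded, independent and unbiased for $\theta$. □

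## 4 LOWER BOUNDS AND THE MINIMAX EXPONENT

We construct two chains whose predictions differ but whose simulations are nearly indistinguishable. The difficulty is that a procedure may copy whichever states look most informative. We handle this by hiding the difference between the chains in the covariance of a Gaussian field on the simulated trees.

### 4.1 Reduction to Procedures That See Only Observations

Call a procedure *blind* if it uses only the observed values of $f$. Its *transcript* is the sequence of these values.

**Proposition 4** Consider two stationary Markov chains on standard Borel spaces, not necessarily irreducible. Let each have a finite-valued observation function into $[-1,1]$ that equals $y$ with probability at least $p_0$, and let $k^0,k^1$ be their predictions. Suppose that, for every deterministic blind procedure, the two transcript laws are within total variation distance $1/2$. If both chains are reversible, then $\mathcal R\ge|k^1-k^0|/4$. Without this condition, the same bound holds for the minimax error defined without the requirement of reversibility.

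*Proof of Proposition 4.* For each chain, take increasing finite partitions that generate the $\sigma$-field and make $f$ measurable. On the cells of positive mass in the $n$th partition, define

$$P_n(E,E')=(1-1/n)\,\mathbb P(X_1\in E'\mid X_0\in E)+\pi(E')/n.$$

This finite chain has positive entries and stationary law induced by $\pi$. It is reversible if $P$ is.

Regard $P_n$ as an operator on $L^2(\pi)$ by first conditioning on the partition. Martingale convergence gives $P_n\to P$ strongly. The probability of a given transcript is obtained by finitely many applications of the transition operator and multiplications of $[0,1]$-valued functions, followed by integration against $\pi$. These probabilities therefore converge, and so does the prediction. There are finitely many deterministic blind selection rules and transcripts. Hence the finite chains have transcript distance at most $1/2+o(1)$, uniformly over blind procedures, including randomized ones.

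Next, append to the state a uniform tag in $\{1,\dots,K\}$ that is redrawn at every step. Rename the resulting states by a uniformly random injection into a large finite set of integers, the same set for both chains. Outside an event of probability at most $N^2(T+1)^2/K$, no state occurs twice. Until a repetition occurs, each new name is uniform among the unused names. A randomized blind procedure can generate such names itself.

After averaging over the renaming, the two output laws of any procedure are thus within distance $1/2+o(1)$ as $n,K\to\infty$. The sum of its two mean absolute errors is at least $|k^1-k^0|/2-o(1)$, which proves the claim. □

### 4.2 Observations Driven by a Hidden Gaussian Field

Let $T\le t$. We embed all possible simulations in one finite forest of $N$ trees of height $T$. Every non-leaf vertex has $NT$ children if $m\ge2$, and one child if $m=1$. Selecting a vertex reveals the observation at its first unused child.

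Write $v^-$ for the parent of $v$ and $d(u,v)$ for the distance within a tree. For a real field $G$ on the forest, put $\bar G_v=(G_v+G_{v^-})/2$. Let

$$\phi(x)=(2+\tanh x)/12,$$

so that $1/12\le\phi\le1/4$, $\phi'>0$, and $|\phi'|,|\phi''|\le1$. In the *experiment driven by $G$*, the root observations are independent uniform signs, independent of $G$. Given $G$, we set $Y_v=-Y_{v^-}$ with probability $\phi(\bar G_v)/t$ and $Y_v=Y_{v^-}$ otherwise, independently over edges.

**Proposition 5** (Adaptive Indistinguishability) Let $G$ be any random field. Let $W$ be a centered Gaussian field that is independent of $G$, is independent across trees, and has $\operatorname{Var}W_v\le\delta$ for all $v$. For every deterministic blind procedure, the transcripts driven by $G$ and by $G+W$ are within total variation distance $C\delta\sqrt{Nm}$.

*Proof of Proposition 5.* Multiplying $W$ on each tree $i$ by an independent uniform sign $S_i$ does not change its law. We compare two joint laws of $(G,W,\text{transcript})$. Under $\mathbb P$ the experiment is driven by $G$. Under $\mathbb P^*$ it is driven by $G+S_iW$ on tree $i$, with the signs hidden. Put

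$$w_v=\bar W_v,\qquad p_v=\phi(\bar G_v)/t,\qquad p_v^\pm=\phi(\bar G_v\pm w_v)/t.$$

For $q,q'\in[1/(12t),1/(4t)]$, the Bernoulli relative entropy satisfies

$$\operatorname{kl}(q,q')\le\frac{(q-q')^2}{q'(1-q')}\le16t(q-q')^2.\tag{8}$$

Reveal the observations one at a time, using a fixed order within each round. Let $Z_i$ be the current log-likelihood ratio of $S_i=1$ against $S_i=-1$, given $G$ and $W$. The likelihood factors over trees, so the posterior mean of $S_i$ under $\mathbb P^*$ is $\tanh(Z_i/2)$. If the next vertex $v$ lies in tree $i$, its conditional flip probability under $\mathbb P^*$ is

$$p_v^*=\tfrac12(p_v^++p_v^-)+\tfrac12\tanh(Z_i/2)(p_v^+-p_v^-).$$

Taylor's formula gives $|p_v^*-p_v|\le(w_v^2+\min\{1,|Z_i|\}|w_v|)/t$.

Define $Q_i=\sum_vw_v^2/t$ and $V_i=\sum_vw_v^4/t$, where the sums run over the revealed non-root vertices of tree $i$. A superscript $\max$ will denote the largest modulus of a process during the run. The chain rule for relative entropy and (8) give

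$$\operatorname{KL}(\mathbb P\,\|\,\mathbb P^*)\le C\sum_i\mathbb E\big[V_i+Q_i\min\{1,Z_i^{\max}\}^2\big],\tag{9}$$

where $\mathbb E$ refers to $\mathbb P$.

The increment of $Z_i$ at $v$ has modulus at most $C|w_v|$ if a flip occurs, and at most $C|w_v|/t$ otherwise. Under $\mathbb P$, its conditional second and fourth moments are thus at most $Cw_v^2/t$ and $Cw_v^4/t$. Its conditional mean is $\operatorname{kl}(p_v,p_v^-)-\operatorname{kl}(p_v,p_v^+)$, which has modulus at most $Cw_v^2/t$ by (8). Hence $Z_i$ is a martingale $M_i$ plus a term bounded by $CQ_i$.

Rosenthal's inequality (Hall and Heyde 1980, Theorem 2.12), together with Doob's inequality, states that a martingale $M$ starting at $0$ with increments $\xi_n$ satisfies

$$\mathbb E(M^{\max})^4\le C\,\mathbb E\Big[\Big(\sum_n\mathbb E[\xi_n^2\mid\mathcal F_{n-1}]\Big)^2+\sum_n\xi_n^4\Big].$$

Thus $\mathbb E(M_i^{\max})^4\le C\,\mathbb E[Q_i^2+V_i]$. Also $\min\{1,Z_i^{\max}\}^2\le2(M_i^{\max})^2+CQ_i$. Substituting in (9) and using $2Q_i(M_i^{\max})^2\le Q_i^2+(M_i^{\max})^4$, we get

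$$\operatorname{KL}(\mathbb P\,\|\,\mathbb P^*)\le C\sum_i\mathbb E[Q_i^2+V_i].$$

Under $\mathbb P$, the set of revealed vertices is independent of $W$, however adaptive the procedure is. For fixed $u,v$ we have $\mathbb E[w_u^2w_v^2]\le3\delta^2$. Let $N_i$ be the number of revealed non-root vertices in tree $i$. Since $N_i\le mT$, $\sum_iN_i\le NT$ and $T\le t$,

$$\operatorname{KL}(\mathbb P\,\|\,\mathbb P^*)\le C\delta^2\,\mathbb E\sum_i\big[(N_i/t)^2+N_i/t\big]\le C\delta^2Nm.$$

Pinsker's inequality completes the proof. □

The next proposition turns a small difference of covariances into small fields $W$. It uses the Hankel matrix by which Haagerup, Steenstrup, and Szwarc (2010) characterize radial Schur multipliers on trees.

**Proposition 6** Let $H\ge2$ be an integer, and let $F\in C^3[0,2H]$ be real with $|F^{(i)}|\le\delta H^{-i}$ for $0\le i\le3$. On any finite tree of radius at most $H$, the kernel $F(d(u,v))$ is a difference $K^0-K^1$ of positive semidefinite kernels with diagonal entries at most $C\delta$.

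*Proof of Proposition 6.* Root the tree at a center $o$, write $|v|=d(o,v)$, and put $\Gamma(x)=F(x)-F(x+2)$. Telescoping gives

$$F(d(u,v))=F(|u|+|v|)+\sum_z\Gamma\big((|u|-|z|)+(|v|-|z|)\big),\tag{10}$$

where $z$ runs over the common ancestors of $u$ and $v$ other than $o$. A vertex counts as its own ancestor.

Expand $F$ on $[0,2H]$ and $\Gamma$ on $[0,2H-2]$ in cosine series. We have $|\Gamma^{(i)}|\le2\delta H^{-1-i}$ for $i\le2$. Two integrations by parts show that the absolute sums of the coefficients are at most $C\delta$ and $C\delta/H$, respectively.

The identity $\cos\alpha(x+x')=\cos\alpha x\cos\alpha x'-\sin\alpha x\sin\alpha x'$ now expresses $[F(x+x')]_{0\le x,x'\le H}$ and $[\Gamma(x+x')]_{0\le x,x'<H}$ as differences of positive semidefinite matrices. Their diagonals are at most $C\delta$ and $C\delta/H$, respectively.

Insert these decompositions into (10). Each $z$ contributes positive semidefinite kernels supported on its descendants. Each vertex has at most $H$ ancestors other than $o$, which gives the bound on the diagonals. □

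### 4.3 The Minimax Exponent

**Theorem 2** (Lower Bound) In the model of Section 2, for every $\eta>0$ there are constants $c,C>0$ such that, for all $N\ge2$, $1\le m\le N$, $T\ge C\log N$ and $t\ge1$,

$$\mathcal R\ge c\big\{N^{-1/2}+(Nm)^{-\omega/2-\eta}\big\}.$$

The bound holds already over finite chains with $f\in\{-1,1\}$ and $p=1/2$.

*Proof of Theorem 2.* We take $y=1$ throughout.

*Step 1: the term $N^{-1/2}$.* Let the state be $(\Xi,Y)$, where $\Xi\in\{0,1\}$ never changes and the observation $Y$ is a uniform sign. Let $Y$ be frozen when $\Xi=1$ and redrawn at every step when $\Xi=0$. This chain is reversible, and $k_t(1)=\mathbb P(\Xi=1)$.

Take this probability to be $1/2$ or $1/2+1/(4\sqrt N)$. The two chains have the same transition rule. By Pinsker's inequality, the laws of their $N$ roots are within distance $1/2$. Proposition 4 gives $\mathcal R\ge1/(16\sqrt N)$.

*Step 2: reductions.* It remains to prove $\mathcal R\ge c(Nm)^{-\omega/2-3\eta}$ for $\eta<1/8$. By Step 1, we may assume $\omega\le1-2\eta$, and so $T<t$.

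If $T<\eta t/2$, increase $T$ to $\lceil\eta t/2\rceil\le\eta t$. This cannot increase $\mathcal R$, and the new value of $\omega$ is at most $2\eta$, because $A(x)\le x$. It therefore suffices to prove

$$\mathcal R\ge c(Nm)^{-\omega/2-2\eta}\quad\text{when }\ \omega\le1-2\eta\ \text{ and }\ \eta t/2\le T<t.\tag{11}$$

Put $H=T$ if $m\ge2$, and $H=\lceil T/2\rceil$ if $m=1$. Every tree of the forest in Section 4.2 has radius at most $H$.

*Step 3: a covariance difference that is small up to lag $2H$.* For $\nu\ge1$, define

$$\Psi(z)=e^{-\pi\nu/2}\,\frac{\cosh(\nu\arccos(1/z))}{1+z},\qquad \operatorname{Re}z>0.$$

The cosine maps the strip $|\operatorname{Re}\zeta|<\pi/2$ onto the right half-plane and identifies only $\zeta$ with $-\zeta$. Since $\cosh$ is even, $\Psi$ is analytic, and $|\Psi(z)|\le1/|1+z|$. By the Paley–Wiener theorem, $\Psi(z)=\int_0^\infty e^{-sz}\psi(s)\,ds$ for a real function $\psi$ with $\int\psi^2\le1/2$.

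For a small $\kappa>0$ depending only on $\eta$, set

$$F(x)=\sqrt\kappa\,\Psi\Big(\kappa+\frac{(1-2\kappa)x}{2H}\Big),\qquad x\ge0.$$

Substituting $\lambda=e^{-s(1-2\kappa)/(2H)}$ gives $F(x)=\int\lambda^x\,d(\mu_1-\mu_0)$ for positive measures $\mu_0,\mu_1$ on $[0,1]$. Their total mass is $\sqrt\kappa\int e^{-\kappa s}|\psi(s)|\,ds\le1$, by the Cauchy–Schwarz inequality.

For $0<z\le1$, the hyperbolic cosine in $\Psi$ equals $\cos(\nu\operatorname{arccosh}(1/z))$. Differentiating on $[\kappa,1-\kappa]$ gives

$$|F^{(i)}|\le\delta H^{-i}\ \text{ on }[0,2H],\quad 0\le i\le3,\qquad \delta:=C\nu^3e^{-\pi\nu/2},\tag{12}$$

where we take $C\ge1$. For $z\ge1$ we have

$$\Psi(z)\ge \frac{e^{-\pi\nu A(1/z)/2}}{2(1+z)}>0.$$

In particular, $F\ge-\delta$ on $[0,\infty)$.

If $(1-\kappa)t\le x\le t$, the argument $z$ of $\Psi$ lies between $(1-3\kappa)t/(2H)$ and $1+2/\eta$. Choose $\kappa$ small, and choose the constant in $T\ge C\log N$ large. Uniform continuity of $A$ then gives $A(1/z)\le\omega+\eta<1$, so that $z>1$ and

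$$F(x)\ge\epsilon:=c\,e^{-\pi\nu(\omega+\eta)/2},\qquad (1-\kappa)t\le x\le t.\tag{13}$$

*Step 4: the two chains.* By Carathéodory's theorem, replace each $\mu_b$, $b\in\{0,1\}$, by a finitely supported positive measure $\sum_l\gamma_l\delta_{\lambda_l}$ with the same moments of orders $0,\dots,2t$. Let $\Xi$ have independent stationary Gaussian coordinates that evolve by

$$\Xi^{l}_{n+1}=\lambda_l\Xi^{l}_n+\sqrt{1-\lambda_l^2}\;\xi^l_{n+1},$$

with standard normal marginals and innovations. Put $G^b=\sum_l\sqrt{\gamma_l}\,\Xi^l$.

Chain $b$ has state $(\Xi,Y)$ and observation $Y\in\{-1,1\}$. After $\Xi$ moves from time $n-1$ to time $n$, the sign $Y$ flips with probability $\phi((G^b_{n-1}+G^b_n)/2)/t$. This probability is symmetric in the two endpoints. The chain is therefore reversible with respect to the product of the standard Gaussian law and the uniform law on signs.

Simulating chain $b$ is the experiment driven by the centered Gaussian field $G^b$. This field is independent across trees and has variance at most $1$. Within a tree,

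$$\operatorname{Cov}(G^1_u,G^1_v)-\operatorname{Cov}(G^0_u,G^0_v)=F(d(u,v)).$$

By (12) and Proposition 6, the right side equals $K^0-K^1$. Let $W^b$ be a centered Gaussian field, independent of $G^b$ and across trees, with covariance $K^b$ on each tree. Then $G^0+W^0$ and $G^1+W^1$ have the same law. Two applications of Proposition 5 show that the transcripts of the two chains are within distance

$$C\delta\sqrt{Nm}.\tag{14}$$

*Step 5: separation of the predictions.* Along a single path,

$$k^b=\mathbb E\,\Phi(\bar G^b_1,\dots,\bar G^b_t),\qquad \Phi(x)=\prod_{n=1}^t\big(1-2\phi(x_n)/t\big).$$

Take $\bar G^0$ and $\bar G^1$ independent. Gaussian integration by parts gives the interpolation formula

$$k^1-k^0=\frac12\sum_{i,j=1}^t\Delta_{ij}E_{ij},\qquad E_{ij}=\int_0^1\mathbb E\,\partial_i\partial_j\Phi\big(\sqrt s\,\bar G^1+\sqrt{1-s}\,\bar G^0\big)\,ds,$$

where $\Delta_{ij}=\frac14\{F(|n-1|)+2F(n)+F(n+1)\}$ with $n=|i-j|$.

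We have $|E_{ii}|\le2/t$ and $|\Delta_{ii}|\le\delta$. For $i\ne j$, the derivative $\partial_i\partial_j\Phi$ equals $4\phi'(x_i)\phi'(x_j)/t^2$ times a product lying in $[1/2,1]$. The two coordinates have variance at most $1$, so both lie in $[-2,2]$ with probability at least $1/2$. Hence $c/t^2\le E_{ij}\le4/t^2$.

All $\Delta_{ij}$ are at least $-\delta$. By (13), $\Delta_{ij}\ge\epsilon$ when $|i-j|\ge(1-\kappa)t+1$. There are at least $ct^2$ such pairs, since $t>T$ is large. Therefore

$$k^1-k^0\ge c\epsilon-C\delta.\tag{15}$$

*Step 6: the choice of $\nu$.* Let $e^{\pi\nu/2}=C_1(Nm)^{1/2+\eta}$. As $C_1\to\infty$, both $\delta\sqrt{Nm}$ and $\delta/\epsilon\le C\nu^3e^{-\pi\nu\eta/2}$ tend to zero, uniformly in $N$ and $m$. Fix $C_1$ so that (14) is at most $1/2$ and the right side of (15) is at least $c\epsilon/2$. Proposition 4 gives

$$\mathcal R\ge c(Nm)^{-(1/2+\eta)(\omega+\eta)}\ge c(Nm)^{-\omega/2-2\eta},$$

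which is (11). □

Since $\eta$ is arbitrary, Theorems 1 and 2 give (1) and the following statement.

**Corollary 1** (Minimax Exponent) In the model of Section 2, let $N\to\infty$, $T/\log N\to\infty$ and $t/T\to\rho\in(0,\infty)$. If $m=1$, then $\mathcal R=N^{-A(1/\rho)/2+o(1)}$. If $m\ge2$ and $\log m/\log N\to\alpha\in[0,1]$, then

$$\mathcal R=N^{-\frac12\min\{1,\ (1+\alpha)A(2/\rho)\}+o(1)}.$$

When $(1+\alpha)A(2/\rho)>1$, the error has exact order $N^{-1/2}$. For $m=N$, this condition is $\rho<2\sqrt2$.

Table 1: The limit of $-\log\mathcal R/\log N$ given by Corollary 1.

| | $\rho=1$ | $\rho=2$ | $\rho=2\sqrt2$ | $\rho=4$ | $\rho=10$ |
|---|---|---|---|---|---|
| Independent paths, $m=1$ | 1/2 | 1/6 | 0.115 | 0.080 | 0.032 |
| Any fixed $m\ge2$ | 1/2 | 1/2 | 1/4 | 1/6 | 0.064 |
| Unrestricted splitting, $m=N$ | 1/2 | 1/2 | 1/2 | 1/3 | 0.128 |

**Remark 2** Groups of equal size cannot attain the last row of Table 1 when $\rho>2$. Suppose that only $M$ roots are used, with $m\ge2$ threads each, so that $N=Mm$. Step 1 above, applied with $M$ roots, and Theorem 2 bound the error below by

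$$c\max\{(m/N)^{1/2},(Nm)^{-\omega/2-\eta}\}\ge cN^{-\omega/(1+\omega)-2\eta}.$$

The inequality follows by taking the weighted geometric mean in which $m$ cancels. For $0<\omega<1$, we have $\omega/(1+\omega)<\min\{\omega,1/2\}$. At $\rho=2\sqrt2$, for example, no common group size gives an exponent above $1/3$.

We finish by showing that none of this extrapolation is possible for general chains.

**Theorem 3** (Nonreversible Chains) If reversibility is removed from the definition of an instance, then the minimax error is at least $1/4$ for all $N$, $m$ and $t>T$.

*Proof of Theorem 3.* Let $X_n=(\xi_{n-t},\dots,\xi_n)$, where the $\xi_i$ are independent uniform signs. Consider the two observation functions $f_\pm(X_n)=(\xi_n\pm\xi_{n-t})/2$. For $y=1$ we have $p=1/4$ and $k_t(1)=\pm1/2$.

At a vertex of depth at most $T<t$, the oldest sign is one of the root's signs $\xi_{-t},\dots,\xi_{-1}$, and the newest sign is not. Negating these $t$ signs at every root preserves the law of the simulation and turns the observations under $f_+$ into those under $f_-$. The blind transcripts thus have identical laws, and Proposition 4 applies. □

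## 5 CONCLUSION AND FUTURE WORK

For reversible black-box chains with stationary roots and $T/\log N\to\infty$, we have determined the exponent of the minimax prediction error jointly in the number of threads, the number of sub-paths, and the ratio of the horizon to the deadline. A fixed lock-step design attains this exponent, so adaptivity and communication cannot improve it.

Several questions remain. Outside the range where the error has exact order $N^{-1/2}$, our bounds differ by a factor $N^{o(1)}$, and this includes the critical ratio $2\sqrt2$. The constants are not optimized, and the estimator has not been tested numerically. We have not treated deadlines of order $\log N$, or observations whose probability vanishes with $N$. Finally, the stationary roots are free in our model, and it would be useful to know the exponent when they must be produced within the same deadline.
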